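# A Short Convergence Proof for the Halpern Extragradient Method for Quasi-equilibrium Problems in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Mohammadi and Eskandani proved that a Halpern regularization of the extragradient method for quasi-equilibrium problems in Hadamard spaces converges strongly. We give a simpler proof under the same hypotheses. The bifunction is pseudo-monotone, of Lipschitz type, convex and lower semicontinuous in its second variable, and Δ-upper semicontinuous in its first. The constraint mapping is quasi-nonexpansive and demiclosed, and it fixes at least one solution of the equilibrium problem on the whole domain. The limit is the point of this kind nearest to the anchor. The proof needs no preliminary bound on the iterates, no auxiliary lemma on real sequences and no convexity of the solution set. The same estimates also give the two convergence theorems of these authors for the method without regularization.

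**Keywords:** Quasi-equilibrium problem, Hadamard space, Extragradient method, Halpern regularization, Δ-convergence.

**Mathematics subject classification:** 90C33, 47J25.

## 1. INTRODUCTION

A geodesic in a metric space $(X,d)$ is an isometric image of a compact interval. Suppose that any two points $x,y\in X$ are the endpoints of exactly one geodesic $[x,y]$. For $t\in[0,1]$, we write $tx\oplus(1-t)y$ for the point of $[x,y]$ at distance $(1-t)d(x,y)$ from $x$. A set is convex if it contains the geodesic between any two of its points, and a function is convex if it is convex along every geodesic.

**Definition 1.1.** Such a space is an *Hadamard space* if it is complete and, for all $x,y,z\in X$ and $t\in[0,1]$,

$$d^2(tx\oplus(1-t)y,z)\le t\,d^2(x,z)+(1-t)\,d^2(y,z)-t(1-t)\,d^2(x,y).\tag{1.1}$$

Throughout, $X$ is an Hadamard space and $C\subset X$ is nonempty, closed and convex. By (1.1), closed balls are convex.

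**Definition 1.2** (see [7]). A bounded sequence $\{x_n\}$ *Δ-converges* to $p$, written $x_n\xrightarrow{\Delta}p$, if $p$ is the unique asymptotic center of each subsequence $\{x_{n_k}\}$. This means that

$$\limsup_{k\to\infty}d(x_{n_k},p)<\limsup_{k\to\infty}d(x_{n_k},x)\qquad\text{for all }x\ne p.$$

It is immediate that metric convergence implies Δ-convergence, and that $x_n\xrightarrow{\Delta}p$ and $d(x_n,x_n')\to0$ imply $x_n'\xrightarrow{\Delta}p$.

We quote only two results, both from textbooks. The second serves only to define the algorithms.

**Lemma 1.3** ([1, Proposition 3.1.2 and Lemma 3.2.1]). *Every sequence in a bounded, closed and convex set $B\subset X$ has a subsequence that Δ-converges to a point of $B$.*

**Lemma 1.4** ([1, Lemma 2.2.19]). *If $g:X\to\mathbb R$ is convex and lower semicontinuous, $x\in X$ and $\lambda>0$, then $g+\frac1{2\lambda}d^2(x,\cdot)$ has exactly one minimizer on $C$.*

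For $g=0$ this minimizer is the projection $P_Cx$.

Let $f:X\times X\to\mathbb R$ and $K:C\to2^C$, and put $\operatorname{Fix}(K)=\{x\in C:x\in K(x)\}$. The quasi-equilibrium problem asks for $x\in\operatorname{Fix}(K)$ with $f(x,y)\ge0$ for all $y\in K(x)$. Its solution set is denoted by $S(f,K)$. We work under the conditions of Mohammadi and Eskandani [10].

**B1:** For each $x\in X$, the function $f(x,\cdot)$ is convex and lower semicontinuous.

**B2:** If $x_n\xrightarrow{\Delta}p$, then $\limsup_n f(x_n,y)\le f(p,y)$ for each $y\in X$.

**B3:** There are $c_1,c_2>0$ such that, for all $x,y,z\in X$,
$$f(x,z)\le f(x,y)+f(y,z)+c_1d^2(x,y)+c_2d^2(y,z).$$

**B4:** For all $x,y\in X$, $f(x,y)\ge0$ implies $f(y,x)\le0$.

**B5:** The values of $K$ are nonempty, closed and convex. The mapping $K$ is quasi-nonexpansive: $d(P_{K(x)}x,q)\le d(x,q)$ for $x\in C$ and $q\in\operatorname{Fix}(K)$. It is also demiclosed: $x_n\xrightarrow{\Delta}p$ and $d(x_n,K(x_n))\to0$ imply $p\in\operatorname{Fix}(K)$.

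As in [10], we also assume that the following subset of $S(f,K)$ is nonempty:

$$S^*=\{q\in\operatorname{Fix}(K): f(q,y)\ge0\ \text{ for all }y\in C\}.$$

The extragradient method is due to Korpelevich [8]. It was adapted to equilibrium problems in [12] and carried to Hadamard spaces in [5]. The main result of [10], Theorem 4.3 there, combines it with Halpern's iteration [4] and shows that the resulting sequence converges strongly to the point of $S^*$ nearest to an anchor $u$.

The proof in [10] follows the same scheme as the theorem of Khatibzadeh and Mohebbi on strongly quasi-nonexpansive sequences [6, Theorem 2.3 of the arXiv version], which is the closest general result known to us. One first needs the solution set to be closed and convex, in order to project $u$ onto it. One then bounds the iterates by induction and invokes a lemma of Saejung and Yotkaew [13]. That lemma requires an analysis of the subsequences along which the distance to the projection is asymptotically nondecreasing, followed by the extraction of a further subsequence that attains an upper limit. In [10] one must also show that $f$, evaluated at the two extragradient points, tends to zero along these subsequences. Recent proofs in linear spaces use instead the two-case argument of Maingé [9], as in [3], or another lemma on real sequences, as in [2].

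None of these steps is needed below. They are replaced by Lemma 4.1, which applies Lemma 1.3 to a ball about $u$ that misses $S^*$. The distance to any point of $S^*$ then obeys a recursion $a_{n+1}\le(1-\alpha_n)a_n$, after squaring and a shift by a constant. Existence of the nearest point and convexity of $S^*$ come out as consequences.

Several ingredients are not new. Lemma 2.1 is the usual extragradient computation of [12, 5, 10], except that the test point is left free so that the computation is done only once. Theorem 2.3 uses Opial's argument [11], and the case estimates in Theorem 3.2 follow [10]. The final recursion is the elementary core of Xu's lemma [14]. Dividing a residual by the Halpern parameter is also a known device in Hilbert spaces. We recall it from the literature on split feasibility problems but cannot name its first use, and a quantity of this kind appears in [3, (3.4)]. In the uses known to us, the iterates are first shown to be bounded and the projection is given in advance. Our contribution is the form of Lemma 4.1, which involves no individual solution and supplies its own boundedness, together with the short proof it permits.

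Section 2 contains the two basic lemmas and the Δ-convergence theorem. Section 3 treats strong convergence under additional conditions on $f$. Section 4 proves the main theorem, using only Lemmas 2.1 and 2.2 from Sections 2 and 3.

## 2. Δ-CONVERGENCE OF THE EXTRAGRADIENT ITERATES

From now on, B1–B5 hold and $S^*\neq\emptyset$. We write the method of [10] in a notation that will also serve for its regularization.

**Initialization:** Choose $v_0\in C$ and parameters satisfying, for all $n$,
$$0<\alpha\le\lambda_n\le\beta<\min\Big\{\frac1{2c_1},\frac1{2c_2}\Big\},\qquad 0<\gamma<\beta_n<\delta<1.$$

**Iterative Step:** From $v_n$, compute

$$w_n=P_{K(v_n)}v_n,\tag{2.1}$$

$$x_n=\beta_nv_n\oplus(1-\beta_n)w_n,\tag{2.2}$$

$$y_n=\operatorname{argmin}_{y\in C}\Big\{f(x_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\Big\},\tag{2.3}$$

$$z_n=\operatorname{argmin}_{y\in C}\Big\{f(y_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\Big\},\tag{2.4}$$

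and set $v_{n+1}=z_n$.

By Lemma 1.4, these points exist and lie in $C$. Put $\kappa=\min\{\gamma(1-\delta),\,1-2c_1\beta,\,1-2c_2\beta\}>0$, and define the residual

$$r_n=\kappa\big(d^2(v_n,w_n)+d^2(x_n,y_n)+d^2(y_n,z_n)\big).$$

The next two lemmas use only (2.1)–(2.4). They therefore hold for an arbitrary sequence $\{v_n\}\subset C$.

**Lemma 2.1.** *For all $y\in C$ and $q\in S^*$,*

$$d^2(z_n,y)+\kappa\, d^2(x_n,y_n)+\kappa\, d^2(y_n,z_n)\le d^2(x_n,y)+2\lambda_nf(y_n,y),\tag{2.5}$$

$$d^2(z_n,q)+r_n\le d^2(v_n,q).\tag{2.6}$$

*Proof.* Let $g$ be convex, and let $p$ minimize $h=2\lambda_ng+d^2(x_n,\cdot)$ on $C$. For $y\in C$ and $0<t<1$, (1.1) gives

$$h(p)\le h(ty\oplus(1-t)p)\le t\,h(y)+(1-t)h(p)-t(1-t)d^2(p,y).$$

Subtract $(1-t)h(p)$, divide by $t$ and let $t\to0$. This yields $h(p)+d^2(p,y)\le h(y)$. Applying this to (2.3) and (2.4), and then writing out B3, we have

$$\begin{aligned}
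2\lambda_nf(x_n,y_n)+d^2(x_n,y_n)+d^2(y_n,z_n)&\le2\lambda_nf(x_n,z_n)+d^2(x_n,z_n),\\
2\lambda_nf(y_n,z_n)+d^2(x_n,z_n)+d^2(z_n,y)&\le2\lambda_nf(y_n,y)+d^2(x_n,y),\\
2\lambda_n\big(f(x_n,z_n)-f(x_n,y_n)-f(y_n,z_n)\big)&\le2\lambda_n\big(c_1d^2(x_n,y_n)+c_2d^2(y_n,z_n)\big).
\end{aligned}$$

Their sum gives (2.5), since $1-2c_i\lambda_n\ge\kappa$.

By B5, $d(w_n,q)\le d(v_n,q)$. Hence (1.1) gives

$$d^2(x_n,q)\le d^2(v_n,q)-\kappa\,d^2(v_n,w_n).\tag{2.7}$$

By B4, $f(y_n,q)\le0$. Thus (2.5) with $y=q$, together with (2.7), proves (2.6). □

**Lemma 2.2.** *Suppose that $r_n\to0$ and $\{z_n\}$ is bounded along an infinite set of indices. Then the following hold along this set.*

*(a) The distances from $z_n$ to $v_n$, $x_n$ and $y_n$ tend to $0$, and $\liminf f(y_n,p_n)\ge0$ for every bounded sequence $\{p_n\}\subset C$.*

*(b) If $z_n\xrightarrow{\Delta}p$, then $p\in S^*$.*

*Proof.* (a) The first assertion follows from $d(v_n,x_n)\le d(v_n,w_n)$ and the definition of $r_n$. By (2.5),

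$$2\lambda_nf(y_n,p_n)\ge d^2(z_n,p_n)-d^2(x_n,p_n)\ge-d(x_n,z_n)\big(d(z_n,p_n)+d(x_n,p_n)\big).$$

The right side tends to $0$ and $\lambda_n\ge\alpha>0$, which gives the second assertion.

(b) By (a), $v_n$ and $y_n$ also Δ-converge to $p$. Since $d(v_n,K(v_n))=d(v_n,w_n)\to0$, B5 gives $p\in\operatorname{Fix}(K)$. For $y\in C$, B2 and (a) give $f(p,y)\ge\limsup f(y_n,y)\ge0$. □

**Theorem 2.3** ([10, Theorem 2.3]). *Assume B1–B5 and $S^*\ne\emptyset$. The sequence $\{x_n\}$ of the above method Δ-converges to a point of $S^*\subset S(f,K)$.*

*Proof.* Since $v_{n+1}=z_n$, (2.6) shows that $\ell(q)=\lim_n d(z_n,q)$ exists and is finite for each $q\in S^*$, and that $r_n\to0$. By Lemmas 1.3 and 2.2, every subsequence of $\{z_n\}$ has a further subsequence that Δ-converges to a point of $S^*$. Two different such limits $p,p'$ would satisfy $\ell(p)<\ell(p')<\ell(p)$ by Definition 1.2. So there is only one such limit, say $p$.

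Given a subsequence $\{z_{n_k}\}$ and $x\ne p$, we pass to a further subsequence that Δ-converges to $p$ and obtain

$$\limsup_k d(z_{n_k},x)>\ell(p)=\lim_k d(z_{n_k},p).$$

Thus $z_n\xrightarrow{\Delta}p$, and $x_n\xrightarrow{\Delta}p$ by Lemma 2.2(a). □

## 3. STRONG CONVERGENCE OF THE EXTRAGRADIENT ITERATES

We keep the method of Section 2 and impose one more condition on $f$.

**Definition 3.1.** The bifunction $f$ is *strongly pseudo-monotone* if, for some $\mu>0$, $f(x,y)\ge0$ implies $f(y,x)\le-\mu d^2(x,y)$. A function $h:X\to\mathbb R$ is *strongly convex* if

$$h(tx\oplus(1-t)y)\le t\,h(x)+(1-t)h(y)-t(1-t)d^2(x,y)$$

for all $x,y\in X$ and $t\in[0,1]$. It is *strongly concave* if $-h$ is strongly convex.

**Theorem 3.2** ([10, Theorem 3.4]). *Assume B1–B5, $S^*\ne\emptyset$ and one of the following:*

*i) $f$ is strongly pseudo-monotone;*

*ii) every $f(x,\cdot)$ is strongly convex;*

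*iii) every $f(\cdot,y)$ is strongly concave.*

*Then the sequence $\{x_n\}$ of Section 2 converges strongly to a point of $S^*$.*

*Proof.* Fix $q\in S^*$. As in the proof of Theorem 2.3, $r_n\to0$ and $\{z_n\}$ is bounded. By Lemma 2.2(a), it suffices to find $c>0$ and a bounded sequence $\{p_n\}\subset C$ with $f(y_n,p_n)\le-c\,d^2(y_n,q)$, for then $y_n\to q$ and $x_n\to q$.

Let $m_n$ be the midpoint of $[y_n,q]$. Note that B4 gives $f(y,y)\le0$ and $f(y,q)\le0$ for $y\in C$.

i) Take $p_n=q$ and $c=\mu$.

ii) Take $p_n=m_n$. Then
$$f(y_n,m_n)\le\tfrac12f(y_n,y_n)+\tfrac12f(y_n,q)-\tfrac14d^2(y_n,q)\le-\tfrac14d^2(y_n,q).$$

iii) Take $p_n=q$ and $c=\frac12$. This works because $f(q,q)\ge0$ and
$$0\ge f(m_n,q)\ge\tfrac12f(y_n,q)+\tfrac12f(q,q)+\tfrac14d^2(y_n,q).\qquad\square$$

## 4. THE HALPERN REGULARIZATION

We now drop the additional conditions of Section 3 and anchor the iteration at a point $u$.

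**Initialization:** Choose $v_0,u\in C$, and $\lambda_n,\beta_n$ as in Section 2. Choose $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

**Iterative Step:** From $v_n$, compute $w_n,x_n,y_n,z_n$ by (2.1)–(2.4), and set

$$v_{n+1}=\alpha_nu\oplus(1-\alpha_n)z_n.\tag{4.1}$$

Put $D=\inf_{q\in S^*}d^2(u,q)$. In the following lemma, $r_n/\alpha_n$ acts as a penalty on the points $z_n$ that lie closer to $u$ than $S^*$ does.

**Lemma 4.1.** $\displaystyle\liminf_{n\to\infty}\Big(d^2(u,z_n)+\frac{r_n}{\alpha_n}\Big)\ge D.$

*Proof.* Otherwise there is $\rho<D$ such that $d^2(u,z_n)+r_n/\alpha_n\le\rho$ for infinitely many $n$. Along these indices, $r_n\le\rho\alpha_n\to0$, and $z_n$ lies in the bounded, closed and convex set $B=\{z\in C:d^2(u,z)\le\rho\}$. Lemmas 1.3 and 2.2(b) then give a point of $B\cap S^*$, contrary to $\rho<D$. □

**Theorem 4.2** ([10, Theorem 4.3]). *Assume B1–B5 and $S^*\ne\emptyset$. Then $S^*$ has a unique point $P_{S^*}u$ nearest to $u$, and the sequences $\{v_n\}$ and $\{x_n\}$ of the regularized method converge strongly to it.*

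*Proof.* Fix $q\in S^*$ and a real number $c<D$. By (4.1), (1.1) and (2.6),

$$d^2(v_{n+1},q)\le(1-\alpha_n)d^2(v_n,q)+\alpha_n\Big[d^2(u,q)-(1-\alpha_n)\Big(d^2(u,z_n)+\frac{r_n}{\alpha_n}\Big)\Big].$$

By Lemma 4.1 and $\alpha_n\to0$, the square bracket is at most $d^2(u,q)-c$ for all $n$ from some $N$ on. The numbers $a_n=d^2(v_n,q)-d^2(u,q)+c$ therefore satisfy

$$a_{n+1}\le(1-\alpha_n)a_n\le\dots\le a_N\prod_{k=N}^n(1-\alpha_k),\qquad n\ge N.$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$, so $\limsup_n a_n\le0$. Letting $c\uparrow D$, we obtain

$$\limsup_{n\to\infty}d^2(v_n,q)\le d^2(u,q)-D\qquad\text{for every }q\in S^*.\tag{4.2}$$

If $q$ is a point of $S^*$ nearest to $u$, then (4.2) gives $v_n\to q$, and (2.7) gives $x_n\to q$. In particular, there is at most one nearest point.

To see that there is one, take $q_j\in S^*$ with $\varepsilon_j:=(d^2(u,q_j)-D)^{1/2}\to0$. By (4.2) and the triangle inequality through $v_n$, we have $d(q_i,q_j)\le\varepsilon_i+\varepsilon_j$. Hence $\{q_j\}$ converges to some $q\in C$ with $d^2(u,q)=D$. It also Δ-converges to $q$, so $q\in S^*$ by B2 and B5. □

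*Remark 4.3.* It is stated in [10] that $S^*$ is closed and convex. We did not use this, and it follows from the above. Closedness comes from B2 and B5, as in the last sentence of the proof. For convexity, let $q_1,q_2\in S^*$, take the anchor $u$ in $[q_1,q_2]$, and put $p=P_{S^*}u$. By (4.2),

$$d^2(p,q_i)\le d^2(u,q_i)-d^2(u,p),\qquad i=1,2.$$

If $p\ne u$, this gives $d(p,q_1)+d(p,q_2)<d(u,q_1)+d(u,q_2)=d(q_1,q_2)$, which is impossible. So $u\in S^*$.

We close with an example in which the iterates can be computed exactly.

EXAMPLE 4.4. Let $X=C=\mathbb R$, $K(x)=\{x\}$ and $f(x,y)=y^2-x^2$. Conditions B1–B5 hold with $c_1=c_2=\frac14$, and $S^*=\{0\}$, while $S(f,K)=\mathbb R$. Take $\lambda_n=\beta_n=\frac12$ and $\alpha_n=\frac1{n+2}$. Then $w_n=x_n=v_n$ and $y_n=z_n=v_n/2$. So (4.1) reads $(n+2)v_{n+1}=u+\frac12(n+1)v_n$, and

$$x_n=v_n=\frac{2u+2^{-n}(v_0-2u)}{n+1}\longrightarrow0.$$

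Here $d^2(u,z_n)+r_n/\alpha_n\to u^2=D$, so equality holds in Lemma 4.1. The example also shows that $S^*$ cannot be replaced by $S(f,K)$ in Theorem 4.2: for $u\neq0$, the anchor itself solves the quasi-equilibrium problem but is not the limit.
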